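# Truth Discovery with the Diagonal Filled In

Claude

*Autonomous unpublished manuscript*

## Abstract

Meir et al. (2023) justify scoring a crowd worker by her average distance to the other workers in two ways. The expected score tracks her distance from the truth (the *Anna Karenina principle*). In a pairwise Gaussian model, the score is also, up to a shift and a scale, the maximum likelihood estimator with regularization coefficient 4.

We give short, self-contained proofs of both results at full strength. The key observation is that the penalty with coefficient 4 is exactly the missing diagonal of the table of pairwise distances. Once the diagonal is filled in, optimality and uniqueness follow from a single row sum, with no design matrix, derivative or linear system. Every other coefficient just rescales the mean of this estimate and the deviations from that mean.

> "Could you imagine a more accessible related problem?"
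> — George Pólya, *How to Solve It*

## 1 Introduction

Suppose that several workers estimate the heights of the same buildings, and we want to know whom to trust. We cannot compare their answers with the true heights, but we can compare them with one another. Meir et al. (2023) showed that a plain average of these comparisons is a principled measure of a worker's error.

Their main technical result concerns fitting one number $x_i$ to each worker, so that $x_i+x_j$ is close to the distance between workers $i$ and $j$ for all $i\ne j$.

**Theorem** (Meir et al., informal). *Under the penalty $4\sum_i x_i^2$, the least squares fit gives each worker her average distance to the others, up to a common shift and scale.*

The original proof solves a regression problem for a general penalty coefficient, and then finds that the answer simplifies at 4. Our proof starts from the reason for this number. A worker is at distance zero from herself, so including that comparison in the fit would cost
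$$(x_i+x_i-0)^2=4x_i^2.$$
The penalized fit to a table without its diagonal is therefore an ordinary fit to a complete table, and a complete table is fitted by averaging its rows.

### 1.1 Contribution and paper structure

Section 2 fixes the model. Section 3 proves the Anna Karenina principle, the main conceptual result of Meir et al. (their Theorem 1), in one displayed line. It uses the same expansion of a square as their proof. The saving is that the other workers' types, and the nested conditioning on them, never appear.

Section 4 contains our main contribution. We prove their main technical result (their Theorem 7) directly, and deduce from it their formula for all coefficients (their Theorem 6). This reverses the original order of deduction. No result from their paper, or from the works below, is assumed.

### 1.2 Related work

**Average similarity.** Kobayashi (2018) used average cosine similarity to select summaries, and Kurvers et al. (2019) related average agreement to accuracy on binary questions. Meir et al. (2023) extended this relation to inner product spaces. Meir et al. (2024) proved a version for categorical labels that conditions on the reported label. They too begin by passing to a single random peer, as we do in Section 3.

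**Least squares on pairs.** Estimating precision without a ground truth goes back at least to Grubbs (1948). The unpenalized fit of $x_i+x_j$ to pairwise distances is the star-tree case of least squares phylogenetics (Bryant and Waddell 1998; Mihaescu and Pachter 2008). Zhang (2026, Theorem 2.2) identifies its residual with the U-centering of Székely and Rizzo (2014). That proof, like the one by Meir et al., computes the Gram matrix of an incidence matrix and solves the normal equations.

**Complete tables.** Our tools are classical. Viewing a ridge penalty as fictitious zero observations is a standard device (Marquardt 1970). Splitting a complete table into a mean, row effects, column effects and a residual is two-way analysis of variance (see, e.g., Mandel 1971). For distance tables this is double centering (Gower 1966), whose optimality under unitarily invariant norms is studied by de las Heras Santos, Falcó and Muñoz Almaraz (2026). What we add is that here the fictitious observations can be taken to be the missing cells of the table. We have not seen this used to prove the theorems of Meir et al.

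## 2 Preliminaries

There are $n\ge2$ workers. Worker $i$ reports an element $\boldsymbol s_i$ of a real inner product space $Z$, and distance is measured by $d(\boldsymbol x,\boldsymbol y):=\|\boldsymbol x-\boldsymbol y\|^2$. The ground truth $\boldsymbol z\in Z$ is arbitrary and fixed. All distributions and expectations may depend on it.

**Noise model.** Independently of the others, each worker draws a type $t_i$ from a distribution $\mathcal T$, and then a report from a distribution $\mathcal Y(\boldsymbol z,t_i)$. We write $\mathcal Y(\boldsymbol z,\mathcal T)$ for the law of a report when the type is not conditioned on. The noise of worker $i$ is $\boldsymbol\epsilon_i:=\boldsymbol s_i-\boldsymbol z$.

**Workers' competence.** The *fault* and *bias* of worker $i$, and their population counterparts, are
$$f_i:=E\big[\|\boldsymbol\epsilon_i\|^2\mid t_i\big],\qquad \boldsymbol b_i:=E[\boldsymbol\epsilon_i\mid t_i],\qquad \mu:=E\|\boldsymbol s-\boldsymbol z\|^2,\qquad \boldsymbol b_{\mathcal T}:=E[\boldsymbol s-\boldsymbol z],$$
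where $\boldsymbol s\sim\mathcal Y(\boldsymbol z,\mathcal T)$. As is implicit in the original statement, we assume that these expectations exist and are finite.

**Average distance.** Let $d_{ij}:=d(\boldsymbol s_i,\boldsymbol s_j)$, and define
$$\pi_i:=\frac1{n-1}\sum_{j\ne i}d_{ij},\qquad \bar\mu:=\frac1{2n}\sum_i\pi_i .$$
We use the same definitions for any real symmetric matrix $D=(d_{ij})$. The sum $\sum_{i\ne j}$ runs over ordered pairs of distinct workers, and $\sum_{i,j}$ runs over all $n^2$ ordered pairs.

## 3 Fault Estimation

From the viewpoint of worker $i$, each peer is just one draw from the population, so it is enough to look at one of them.

**Theorem 1** (Anna Karenina principle; Meir et al.).
$$E[\pi_i\mid t_i]=f_i+\mu-2\langle\boldsymbol b_i,\boldsymbol b_{\mathcal T}\rangle .$$

*Proof.* Condition on $t_i$ throughout. Every $\boldsymbol s_j$ with $j\ne i$ is independent of $\boldsymbol s_i$ and has law $\mathcal Y(\boldsymbol z,\mathcal T)$. So for any one such $j$,
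$$E\pi_i=E\|\boldsymbol\epsilon_i-\boldsymbol\epsilon_j\|^2=f_i+\mu-2E\langle\boldsymbol\epsilon_i,\boldsymbol\epsilon_j\rangle=f_i+\mu-2\langle\boldsymbol b_i,\boldsymbol b_{\mathcal T}\rangle .$$
The last step averages over $\boldsymbol\epsilon_j$ and then over $\boldsymbol\epsilon_i$, which is allowed because they are independent and have integrable norms. ∎

## 4 Gaussian Noise and Maximum Likelihood

When $\boldsymbol b_{\mathcal T}=0$, Theorem 1 gives $E[\pi_i\mid t_i]=f_i+\mu$, and hence $E\bar\mu=\mu$. This motivates the *naïve proxy* estimate of Meir et al.,
$$\hat f^{NP}_i:=\pi_i-\bar\mu .$$

**The likelihood.** In their *pairwise Additive White Gaussian* (pAWG) model, the errors $d_{ij}-f_i-f_j$ for $i<j$ are independent $N(0,\sigma^2)$ variables. For a candidate vector of faults $\vec x\in\mathbb R^n$, put
$$L_\lambda(\vec x):=\sum_{i\ne j}(x_i+x_j-d_{ij})^2+\lambda\sum_i x_i^2 .$$
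The negative log-likelihood of $\vec x$ is $L_0(\vec x)/(4\sigma^2)$ plus a term that does not depend on $\vec x$. So the maximum likelihood estimator (MLE) minimizes $L_0$, whatever $\sigma$ is. The *regularized MLE* is by definition the minimizer of $L_\lambda$.

**Theorem 2** (Meir et al.). *For every real symmetric $D$, the unique minimizer of $L_4$ is the vector $\vec a$ given by*
$$a_i:=\frac{n-1}{n}\,(\pi_i-\bar\mu).$$
*In particular, for $\lambda=4$ the regularized MLE in the pAWG model is proportional to $\hat f^{NP}$.*

**Theorem 3** (Meir et al.). *For every real symmetric $D$ and every $\lambda>4-2n$, the unique minimizer of $L_\lambda$ is given by*
$$x_i=\frac{2(n-1)\pi_i-\dfrac{8n(n-1)}{4n+\lambda-4}\,\bar\mu}{2n+\lambda-4}.$$

The original statement takes $D$ nonnegative and $\lambda\ge0$. Theorem 3 covers every such case in which the formula is defined. In the one remaining case, $n=2$ and $\lambda=0$, the denominator vanishes and the minimizers form the line $x_1+x_2=d_{12}$.

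*Proof of Theorem 2.* The diagonal of $D$ enters neither $L_4$ nor $\vec a$, so set $d_{ii}=0$. Then $4x_i^2=(x_i+x_i-d_{ii})^2$, and
$$L_4(\vec x)=\sum_{i,j}(x_i+x_j-d_{ij})^2. \tag{1}$$
Let $r_{ij}:=a_i+a_j-d_{ij}$. Since $\sum_j a_j=(n-1)\bar\mu$, every row of this table sums to zero:
$$\sum_j r_{ij}=(n-1)(\pi_i-\bar\mu)+(n-1)\bar\mu-(n-1)\pi_i=0. \tag{2}$$
By symmetry, so does every column. Hence $\sum_{i,j}r_{ij}(h_i+h_j)=0$ for every $\vec h\in\mathbb R^n$, and
$$L_4(\vec a+\vec h)=\sum_{i,j}(r_{ij}+h_i+h_j)^2=L_4(\vec a)+\sum_{i,j}(h_i+h_j)^2. \tag{3}$$
The last sum contains the terms $4h_i^2$, so it is positive unless $\vec h=0$. ∎

*Proof of Theorem 3.* Put $\kappa:=\lambda-4$, so that $L_\lambda(\vec x)=L_4(\vec x)+\kappa\sum_i x_i^2$. Split $\vec x$ and $\vec a$ into their means and deviations: $x_i=\bar x+u_i$ and $a_i=\bar a+v_i$, with $\sum_i u_i=\sum_i v_i=0$. Apply (3) with $\vec h=\vec x-\vec a$, for which $h_i+h_j=2(\bar x-\bar a)+(u_i-v_i)+(u_j-v_j)$. Deviations sum to zero, so all cross terms vanish, and
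$$L_\lambda(\vec x)=L_4(\vec a)+n\big[4n(\bar x-\bar a)^2+\kappa\bar x^2\big]+\sum_i\big[2n(u_i-v_i)^2+\kappa u_i^2\big].$$
Each bracket is a parabola in a single variable, and it opens upward because $2n+\kappa>0$. The vertices are at
$$\bar x=\frac{4n}{4n+\kappa}\,\bar a,\qquad u_i=\frac{2n}{2n+\kappa}\,v_i. \tag{4}$$
These $u_i$ do sum to zero, so (4) describes the unique minimizer. Finally, $n\bar a=(n-1)\bar\mu$ and $nv_i=(n-1)(\pi_i-2\bar\mu)$, so
$$(2n+\kappa)x_i=2(n-1)\pi_i-4(n-1)\bar\mu\Big(1-\frac{2n+\kappa}{4n+\kappa}\Big)=2(n-1)\pi_i-\frac{8n(n-1)}{4n+\kappa}\,\bar\mu .\qquad∎$$

**An example.** Let three workers report $-1,0,1\in\mathbb R$. Then $d_{12}=d_{23}=1$ and $d_{13}=4$, so $\vec\pi=(\frac52,1,\frac52)$, $\bar\mu=1$ and $\vec a=(1,0,1)$. For $\lambda=0$, Eq. (4) multiplies the mean $\frac23$ by $\frac32$, and the deviations $(\frac13,-\frac23,\frac13)$ by $3$. The result is $(2,-1,2)$, which fits all three distances exactly.

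**Comparison with earlier proofs.** To reach Theorem 2, Meir et al. build an $n(n-1)\times n$ design matrix, count the entries of its Gram matrix, and invoke the normal equations of ridge regression. They then sum the $n$ coupled equations to find $\sum_i x_i$, substitute back, and specialize to $\lambda=4$. Zhang (2026), who treats $\lambda=0$, uses an explicit inverse of the Gram matrix in place of the elimination. One can trim either proof by differentiating $L_\lambda$ directly, but one must still solve the coupled system and show that its solution is a minimum.

The proof of Theorem 2 above has none of these steps. Its only calculation with the data is the row sum (2), and identity (3) gives existence, optimality and uniqueness together. For general $\lambda$, our argument is comparable in length to the trimmed one. There the gain is that the problem falls apart into one-variable parabolas, and the two denominators in Theorem 3 are explained as coming from the two scaling factors in (4).

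## 5 Conclusion

Both guarantees for average distance come down to expanding a square and identifying its cross term. In the Anna Karenina principle, independence turns the cross term into an inner product of biases. In the likelihood theorem, it vanishes once each worker is also compared with herself, and the penalty with coefficient 4 is exactly that comparison.

The second argument needs all pairs to be observed and equally weighted, as the original theorem does. With partial data, filling in the diagonal no longer completes the table.
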